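# FUSE: Logarithmic Regret Against the Optimal Dynamic Policy for Privacy-Aware User Selection in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** User selection in federated learning (FL) must weigh latency against generalization and privacy, and the last two depend on whom the server selected before. For such a reward, the PAUSE algorithm of Peleg et al. comes with a logarithmic regret bound relative to a Genie that looks one round ahead. We show that both PAUSE and this Genie can fall short of the optimal cumulative reward by an amount linear in the horizon $n$. We then propose *far-sighted user selection* (FUSE), which competes with the best dynamic policy that knows the latency distributions. For a class of rewards containing both of those used in the PAUSE experiments, its regret is $O(\log n)$ on almost every instance, $O(\sqrt n)$ on every instance, and $O(n^{2/3}\log n)$ uniformly. The exponent $2/3$ cannot be lowered. The analysis rests on a structural result: some optimal fluid schedule begins with one of finitely many stationary mixtures, each of which samples every user. We also show that no policy attains logarithmic regret in general when the Genie is scored on the learner's own selection history, so the change of benchmark is needed.

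## I. Introduction

In federated learning (FL), a server trains a model with many remote users, only some of whom take part in each round. A round lasts as long as its slowest participant, which favors fast users. Returning to the same users, however, narrows the training data and spends their privacy budgets.

Multi-armed bandits (MABs) are a natural model for this trade-off when the latency distributions are unknown. Ben-Ami, Cohen and Zhao [2] added a history-dependent generalization term to a latency reward, and stated a logarithmic regret bound assuming a minimal gap between distinct rewards. Peleg et al. [1] added a privacy term and proposed PAUSE. With $m$ of $K$ users selected per round, their main theorem [1, Thm. 3] bounds the regret by $O(Km\log n/\delta^2)$, where $\delta$ separates the mean latencies. Both works compare with a Genie that maximizes a one-round score. Sharper combinatorial semi-bandit bounds [3], [4], including recent ones for general distributions [5], concern rewards that do not depend on earlier selections.

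When a selection changes future rewards, the relevant benchmark is the best sequence of selections. This is complete policy regret [6], [7]. For rewards that depend on counts in a window, Malik, Li and Singh [7] obtain $\tilde O(\sqrt n)$ times the window length, which is vacuous when the window is the whole past. Results for unbounded memory such as [8] require each reward to be monotone in the arm's own count. Berthet and Perchet [9] obtain fast rates for a strongly convex function of the *final* frequencies. The reward of [1] fits none of these models, since its sum is a nonconcave functional of the entire path of frequencies.

We prove that logarithmic regret is nevertheless attainable against the best sequence. Like the condition $\delta>0$, our hypothesis on the latencies excludes only a null set. The result covers the averaged generalization term of [1], together with an arbitrary known set penalty and any Lipschitz privacy term. We know of no earlier guarantee against this benchmark for these rewards. We complement it with three lower bounds, concerning the one-round benchmark, PAUSE itself, and the worst-case rate.

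Section II sets up the problem. Section III presents FUSE and its guarantee, Section IV gives the lower bounds, and Section V concludes. The longer proofs are in the Appendix.

*Notation:* Inequalities between vectors are coordinatewise, $e_S$ is a unit vector, and $z_+=\max(z,0)$. The letter $C$ denotes constants that may change between lines. They depend on the known parameters of the model, but not on $n$ or the latency distributions.

## II. System Model and Preliminaries

This section describes the reward, collects the published tools that we use, and defines the regret.

### A. Preliminaries: User Selection and Reward

Let $1\le m<K$, let $\mathcal A$ be the family of $m$-subsets of $\{1,\dots,K\}$, and put $d=|\mathcal A|\ge K$. In round $t$ the server selects $S_t\in\mathcal A$ and observes the speeds $X_{k,t}=\tau_{\min}/\tau_{k,t}\in(0,1]$ for $k\in S_t$, where $\tau_{k,t}$ is the latency. Speeds are independent across users and rounds. Those of user $k$ have a common unknown law with mean $\mu_k$.

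Let $T_k(t)$ count the selections of user $k$ in the first $t$ rounds. The target rate $q_k>0$ is $m$ times the user's share of the data, so $\sum_kq_k=m$. The $i$th participation of a user has privacy budget $\epsilon_i>0$, with $\sum_i\epsilon_i=\bar\epsilon$. For $\beta>1$, set
$$g_k(x)=\operatorname{sign}(q_k-x)\,|q_k-x|^\beta,\qquad p_k(t)=1-\frac1{\bar\epsilon}\sum_{i\le T_k(t)}\epsilon_i .$$
With $0/0=0$ and $\alpha>0$, the reward is
$$r(S,t)=\min_{k\in S}X_{k,t}+\frac\alpha m\sum_{k\in S}g_k\Big(\frac{T_k(t-1)}{t-1}\Big)+b_S+\gamma\,\Phi_{\rm p}\big(\{p_k(t-1)\}_{k\in S},S\big).\tag{1}$$
Here $b\in\mathbb R^d$ is known and arbitrary, and $\Phi_{\rm p}$ is Lipschitz in its first argument. By changing $b$, we may take $\Phi_{\rm p}(0,S)=0$. We assume $\sum_ii\epsilon_i<\infty$, which holds for the geometric budgets of [1].

The choice $b=0$ covers the averaged reward R1 of [1], and a cluster penalty $b$ covers its non-separable reward R2.

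### B. Preliminaries: Definable Sets, Convexity and Testing

Call a set or function *definable* if it is first-order definable in the real field with the power functions $x\mapsto x^a$, $a\in\mathbb R$. We use the following facts [10], [11]. For rational $\beta$, only their classical semialgebraic versions are needed.

- **F1.** A definable set has finitely many connected components. Any two points of a component are joined within it by a continuous definable path.
- **F2.** A definable family of nonempty sets has a definable selection.
- **F3.** A definable function of one variable is $C^1$, and either constant or strictly monotone, on each of finitely many intervals that cover all but finitely many points of its domain. Its derivative is definable. As $r\downarrow0$, such a function either vanishes identically or is asymptotic to $cr^a$ for some $c\ne0$ and $a\in\mathbb R$.

We also use two classical results.

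- **F4** (Alexandrov [12]). A finite convex function on a Euclidean space has a second-order Taylor expansion almost everywhere.
- **F5** (Bretagnolle–Huber; see [13, Ch. 14]). Probability measures satisfy $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$.

### C. Problem Formulation

Let $J_n(S_{1:n};f)$ be the sum of (1) along a sequence $S_{1:n}$, with the first term replaced by $f_{S_t}$. We treat two versions together.

- In the *exact version*, $f_S=\mathbb E\min_{k\in S}X_{k,t}$. Then $\mathbb EJ_n$ is the expected cumulative reward, which is the stated objective of [1].
- In the *mean version*, $f_S=\min_{k\in S}\mu_k$. The Genie of [1] greedily maximizes the resulting one-round score.

The regret of a policy, which may know $n$, is
$$R_\star(n)=\mathrm{OPT}_n-\mathbb E\,J_n(S_{1:n};f),\qquad \mathrm{OPT}_n=\max_{S'_{1:n}\in\mathcal A^n}J_n(S'_{1:n};f).\tag{2}$$

The regret of [1] is $\mathbb E\sum_t[r(\mathcal G_t,t)-r(S_t,t)]$, where $\mathcal G_t$ is the Genie's selection. It has two readings. We write $R_{\rm own}$ if the Genie keeps its own counts $T_k$, and $R_{\rm sh}$ if it shares the learner's counts, as it does in the proof in [1]. In the exact version no non-anticipating policy earns more than $\mathrm{OPT}_n$ in expectation, so
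$$R_{\rm own}(n)\le R_\star(n).$$
Our goal is a policy for which $R_\star$ is logarithmic.

## III. Far-Sighted User Selection

We first reduce (2) to a control problem and describe how its solutions begin. This description leads to the algorithm.

### A. Fluid Schedules

Let $\Lambda$ be the probability simplex on $\mathcal A$. For $w\in\mathbb R^d$, put $x_k(w)=\sum_{S\ni k}w_S$ and
$$G(w)=-\frac{\alpha}{m(\beta+1)}\sum_k|q_k-x_k(w)|^{\beta+1},\qquad H(w)=\langle\nabla G(w),w\rangle-G(w).$$
Both functions are definable, $G$ is $C^2$, and $H$ is $C^1$. Differentiation gives
$$\partial_SG=\frac\alpha m\sum_{k\in S}g_k(x_k),\qquad \partial_SH=-\frac{\alpha\beta}m\sum_{k\in S}x_k|q_k-x_k|^{\beta-1}.\tag{3}$$

A *schedule* is a nondecreasing map $N:[0,1]\to\mathbb R_+^d$ with $\|N(s)\|_1=s$. It represents the numbers of selections of the sets by round $sn$, divided by $n$. For $f\in\mathbb R^d$, define
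$$J(N;f)=\langle f+b,N(1)\rangle+G(N(1))+\int_0^1H\big(N(s)/s\big)\,ds,\qquad V(f)=\max_NJ(N;f).\tag{4}$$
Schedules are 1-Lipschitz, so they form a compact set under uniform convergence. The functional $J$ is continuous on this set by dominated convergence, so the maximum exists.

Given a sequence $S_{1:n}$, let $Y(t)=\sum_{i\le t}e_{S_i}$, interpolated linearly between integers. Then $\bar Y(s)=Y(ns)/n$ is a schedule.

**Lemma 1.** *Let $n\ge2$ and $f\in[0,1]^d$.*

*(a) Every sequence satisfies $|J_n(S_{1:n};f)-nJ(\bar Y;f)|\le C\log n$.*

*(b) If two schedules satisfy $\sup_s\|N(s)-N'(s)\|_1\le B/n$ with $B\ge1$, then $n|J(N;f)-J(N';f)|\le CB\log n$.*

*Proof.* (a) Put $w_t=Y(t)/t$. Then $w_t-w_{t-1}=(e_{S_t}-w_{t-1})/t$, the Frank–Wolfe recursion used in [9]. For $t\ge2$, Taylor's formula gives
$$\partial_{S_t}G(w_{t-1})=tG(w_t)-(t-1)G(w_{t-1})+H(w_{t-1})+O(1/t).$$
By (3), the left side is the generalization term of round $t$. Also $H(w_{t-1})=\int_{t-1}^tH(Y(r)/r)\,dr+O(1/t)$. Summing over $t$ yields $n$ times the last two terms of $J(\bar Y;f)$, up to $O(\log n)$. The terms in $f+b$ agree exactly. The privacy terms have total absolute value at most
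$$C\sum_t\sum_{k\in S_t}p_k(t-1)\le CK\sum_ii\epsilon_i/\bar\epsilon<\infty.$$

(b) The functions $G$ and $H$ are Lipschitz on $\Lambda$, and $\int_0^1\min\{2,B/(ns)\}\,ds\le(2+B\log n)/n$. ∎

Mixtures can be turned into selections by greedy rounding, as in the chairman assignment problem [14]. Given targets $u_1,u_2,\ldots\in\Lambda$, put $U(t)=\sum_{i\le t}u_i$ and select
$$S_t\in\arg\max_S\{U_S(t)-Y_S(t-1)\}.\tag{5}$$

**Lemma 2.** *Under (5), $\|U(t)-Y(t)\|_1\le2d$ and $T_k(t)\ge x_k(U(t))-d$. Moreover, $|\mathrm{OPT}_n-nV(f)|\le C\log n$.*

*Proof.* The quantities compared in (5) sum to one, so the largest is positive. By induction, all entries of $U(t)-Y(t)$ exceed $-1$. They sum to zero, which gives the first two claims. Lemma 1(a) gives the upper bound on $\mathrm{OPT}_n$. For the lower bound, round the increments of an optimal schedule and use both parts of Lemma 1. ∎

The difficulty is that the server must start following a schedule before it knows $f$. The next theorem shows that only a discrete choice has to be made early.

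**Theorem 1.** *There is a finite set $\mathcal W\subset\Lambda$, independent of $f$ and $b$, with the following properties.*

*(a) Every user is sampled: $\kappa:=\min_{w\in\mathcal W}\min_kx_k(w)>0$.*

*(b) For every $f\in\mathbb R^d$ there are $w\in\mathcal W$, $c>0$ and a maximizer $N$ in (4) with $N(s)=sw$ on $[0,c]$.*

*Proof.* See Appendix A. ∎

This is an exact, or finite-time, turnpike property. Gugat, Schuster and Zuazua [15] obtain such properties from nonsmooth tracking costs. Our running reward is smooth and may have degenerate or non-isolated critical points. We therefore use a one-sided variant of the Łojasiewicz–Kurdyka gradient inequality [16].

### B. FUSE Algorithm

List the pairs in $\mathcal W\times\{2^{-1},2^{-2},\dots\}$ as $(w^j,c_j)$, $j\ge1$, with $c_j$ nonincreasing. We call them *openings*. Let $\mathcal N_j$ be the compact set of schedules equal to $sw^j$ on $[0,c_j]$, and put $V_j(f)=\max_{N\in\mathcal N_j}J(N;f)$. The functions $V$ and $V_j$ are convex and 1-Lipschitz for $\|\cdot\|_\infty$. By Theorem 1, each $f$ has an opening with $V_j(f)=V(f)$.

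As long as all targets lie in $\mathcal W$, Lemma 2 guarantees $\nu(t)=\lfloor\kappa t-d\rfloor_+$ observations of every user after $t$ rounds. Let $X_k^{(i)}$ be the $i$th observation of user $k$. In the exact and mean versions, respectively, put
$$\hat f_S(t)=\frac1{\nu(t)}\sum_{i\le\nu(t)}\min_{k\in S}X_k^{(i)},\qquad \hat f_S(t)=\min_{k\in S}\frac1{\nu(t)}\sum_{i\le\nu(t)}X_k^{(i)},$$
with $\hat f(t)=0$ if $\nu(t)=0$. Finally, let $\rho_t=\log(t+1)/\sqrt t$.

> **Algorithm 1: FUSE.** In every round, select $S_t$ by (5), with the following targets.
>
> 1. *Identify.* For $t\le t_0=\lceil n^{2/3}\rceil$, use $u_t=w^{j_t}$, where
> $$j_t=\min\{j:\ V(\hat f(t-1))-V_j(\hat f(t-1))\le\rho_t\}.$$
> 2. *Hold.* Put $j=j_{t_0}$ and $t_1=\max\{t_0,\lfloor c_jn\rfloor\}$. For $t_0<t\le t_1$, use $u_t=w^j$.
> 3. *Plan.* Choose a maximizer $\hat N$ of $J(\cdot\,;\hat f(t_1))$ over $\mathcal N_j$, measurably in the data. For $t>t_1$, use $u_t=n[\hat N(t/n)-\hat N((t-1)/n)]$.

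Taking the first member of a countable list that is consistent with the data is an idea that goes back to Cover [17]. The last step is certainty-equivalent planning. Users perturb their updates with the budgets $\epsilon_i$, so the $\bar\epsilon$-local differential privacy guarantee of [1] is unchanged.

### C. Regret Analysis

For a given instance, let $j_\star$ be the first index with $V_{j_\star}(f)=V(f)$. Put
$$c_\star=c_{j_\star},\qquad \Delta=\min\big(\{1\}\cup\{V(f)-V_j(f):j<j_\star\}\big).$$
Both numbers are positive on every instance. Define also
$$M=\sup_{0\ne y\in L}\frac{V(f+y)+V(f-y)-2V(f)}{\|y\|_\infty^2}.$$
In the exact version, $L=\mathbb R^d$. In the mean version, $L=\{(z_{k(S)})_S:z\in\mathbb R^K\}$, where $k(S)$ is the member of $S$ with the smallest mean. In that version we set $M=\infty$ if two means coincide.

**Theorem 2.** *In either version, FUSE has the following guarantees, where $n_0$ depends on the instance.*

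*(i) We have $M<\infty$ for Lebesgue-almost every $f$ in the exact version, and for almost every $\mu$ in the mean version. Whenever $M<\infty$,*
$$R_\star(n)\le C\Big(\frac{\log n}{\Delta^3}+\frac M{c_\star}\Big)\qquad\text{for all }n\ge n_0 .$$

*(ii) On every instance, $R_\star(n)\le C\big(\Delta^{-3}\log n+\sqrt{n/c_\star}\big)$ for all $n\ge n_0$.*

*(iii) Uniformly over instances, $R_\star(n)\le Cn^{2/3}\log n$ for all $n\ge2$.*

*Proof.* See Appendix B. ∎

The null set in the exact version is also small in terms of the latency laws. Consider laws on a common support $a_0<\dots<a_d$, and put $y_{k,i}=\mathbb P(X_{k,t}\ge a_i)$. Then
$$f_S=a_0+\sum_{i=1}^d(a_i-a_{i-1})\prod_{k\in S}y_{k,i}.$$
Distinct monomials are linearly independent, so the determinant of $(\prod_{k\in S}y_{k,i})_{S,i}$ is a nonzero polynomial. For almost every $y$, the vector $f$ is thus an invertible affine function of the spacings. Hence $M<\infty$ for almost every choice of these parameters. In addition, $V$ depends only on $f+b$, so for *every* choice of laws we have $M<\infty$ for almost every $b$.

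### D. Special Case: Two Users

Take $K=2$, $m=1$ and $q_1=q_2=\frac12$. At $w=(\frac12+y,\frac12-y)$,
$$H(w)=-\tfrac{2\alpha\beta}{\beta+1}|y|^{\beta+1}.$$
Fix the endpoint, with deviation $y(1)$. Consider the schedule that uses the two users equally until time $1-2|y(1)|$ and uses only one of them afterwards. It minimizes $|y(s)|$ at every $s$, so it is optimal for that endpoint.

We may therefore take $\mathcal W=\{(\frac12,\frac12)\}$. A far-sighted server postpones its preference for the faster user, whereas the Genie acts on that preference throughout.

### E. Discussion

FUSE needs no exploration bonus, because an optimal opening already samples every user at a linear rate. The opening is identified after a bounded expected number of mistakes. The continuous part of the decision is then made with a linear number of samples. Part (iii) is the rate one expects from exploring and then committing, and the structure of Theorem 1 is what yields (i).

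Some restriction on the generalization term is necessary. The general formulation of [1] allows a term that pays $\alpha$ exactly when the selected user was selected in all earlier rounds. Take $m=1$ and two users with deterministic speeds $1$ and $\frac12$. Under one of the two labelings, a policy starts with the slow user with probability at least $\frac12$. It then loses at least $\min(\alpha,\frac12)$ in every later round.

Our guarantee is statistical. FUSE uses the horizon and solves control problems of dimension $d$, and we do not claim an efficient implementation. The constant $C$ is not explicit. Theorem 2 also makes no claim about $R_{\rm sh}$ or about the accuracy of the trained model.

## IV. Lower Bounds

This section justifies the benchmark and shows that the uniform rate is nearly optimal. Throughout, $m=1$, the datasets have equal sizes, $b=0$, $\Phi_{\rm p}=0$, and the speeds take values in $\{\frac12,1\}$.

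**Proposition 1.** *Let $K=2$, $\mu_2=\frac34$ and $\mu_1=\frac34+\theta$, where $\theta$ lies in a compact interval $\Theta\subset(0,\min\{\frac14,2^{1-\beta}\alpha\})$.*

*(a) Every policy, even one that is randomized and knows $n$, has $\limsup_nR_{\rm sh}(n)/\sqrt n>0$ for all but countably many $\theta\in\Theta$.*

*(b) For every $\theta\in\Theta$, both PAUSE and the Genie running on its own counts have $\lim_nR_\star(n)/n>0$.*

*Proof.* See Appendix C. ∎

These instances have $\delta>0$. Part (a) therefore shows that [1, Thm. 3] cannot hold for $R_{\rm sh}$ without a further assumption. Its proof needs the *scores* of different sets to be separated, whereas the generalization term drives them toward a tie.

Theorem 2 recovers logarithmic growth for $R_{\rm own}$ and for the larger quantity $R_\star$. By part (b), FUSE exceeds the cumulative rewards of both PAUSE and the Genie by a linear amount on all of these instances.

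**Proposition 2.** *Let $K=3$ and $\beta=2$. There is $c>0$ such that, for all large $n$, every policy has $R_\star(n)\ge cn^{2/3}$ on some instance.*

*Proof.* See Appendix D. ∎

## V. Conclusion

We studied history-dependent user selection against the optimal dynamic policy. Optimal fluid schedules can be chosen to begin with one of finitely many mixtures, all of which sample every user. As a result, one policy has logarithmic regret on almost every instance and also attains the optimal worst-case exponent. It remains open whether the exceptional null set can be removed, and whether the planning can be done efficiently for large $K$.

## Appendix

### A. Proof of Theorem 1

For a $C^1$ function $F$, write $D_SF(w)=\langle\nabla F(w),e_S-w\rangle$. On $\Lambda$ we have $\sum_Sw_SD_SF(w)=0$. Define
$$v(w)=\max\Big\{\int_0^1H(N(s)/s)\,ds:\ N\text{ a schedule},\ N(1)=w\Big\}.$$
The straight schedule gives $v\ge H$.

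Suppose $(1-\lambda)w'\le w$, with $w,w'\in\Lambda$ and $0<\lambda<1$. Scale an optimal schedule for $w'$ to the interval $[0,1-\lambda]$, and continue linearly to $w$. On the last piece, $N(s)/s$ lies on the segment $[w',w]$. Hence
$$v(w)\ge(1-\lambda)v(w')+\lambda\min_{[w',w]}H.\tag{6}$$
If $w\to w'$, we may let $\lambda\to0$ in (6). Thus $v$ is lower semicontinuous.

In the next two lemmas, fix $\ell\in\mathbb R$ and put
$$h=\ell-H,\qquad \sigma(w)=\max_{S:\,w_S>0}D_Sh(w)\ge0 .$$
Constants may depend on $\ell$.

**Lemma A.1.** *There are $\eta\in(0,1)$ and $r_0\in(0,1)$ such that $\sigma(w)\ge h(w)^{1-\eta}$ for all $w\in\Lambda$ with $0<h(w)<r_0$.*

*Proof.* The set $h(\Lambda)$ is a compact interval. We may assume that it contains all small $r>0$, since otherwise the claim is vacuous for small $r_0$.

Let $\underline\sigma(r)=\inf\{\sigma(w):w\in\Lambda,\ h(w)=r\}$. By F2 there is a definable curve $w(r)\in\Lambda$ with $h(w(r))=r$ and $\sigma(w(r))\le\underline\sigma(r)+r$. By F3, for small $r$ its coordinates are $C^1$ and constant or strictly monotone. It therefore has a limit $w^0$ as $r\downarrow0$. Each derivative $w_S'$ is integrable near zero, so F3 gives $\|w'(r)\|_1\le Cr^{a-1}$ for some $a\in(0,1)$.

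Put $z_S=D_Sh(w(r))$ and $\sigma=\sigma(w(r))$. Differentiating $h(w(r))=r$ and using $\sum_Sw_S'=0$, we get $1=\sum_Sz_Sw_S'$. There are two kinds of terms.

- If $w_S^0=0$, then either $w_S\equiv0$, or $w_S>0$ and $w_S'\ge0$. In both cases $z_Sw_S'\le\sigma|w_S'|$.
- If $w_S^0>0$, then $w_S$ is bounded below for small $r$. We have $z_S\le\sigma$, and $\sum_{S'}w_{S'}z_{S'}=0$ gives $w_Sz_S\ge-\sigma$. Hence $|z_S|\le C\sigma$.

It follows that $1\le C\sigma r^{a-1}$. Thus $\underline\sigma(r)\ge r^{1-a}/C-r\ge r^{1-a/2}$ for small $r$. ∎

The next proof is a comparison argument of the kind used for viscosity solutions.

**Lemma A.2.** *With $A=r_0^{-\eta}$, we have $\ell-v\le Ah_+^{1+\eta}$ on $\Lambda$.*

*Proof.* The function $\psi=\ell-v$ is upper semicontinuous and satisfies $\psi\le h$. If the claim fails, then $\psi-Ah_+^{1+\eta}$ attains a positive maximum at some $w$. At this point $h\ge\psi>Ah_+^{1+\eta}$, so $\psi(w)>0$ and $0<h(w)<r_0$.

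Let $S$ attain $\sigma(w)$. For small $\lambda>0$, the point $w_\lambda=(w-\lambda e_S)/(1-\lambda)$ lies in $\Lambda$, and $h(w_\lambda)=h(w)-\lambda\sigma(w)+o(\lambda)$. Maximality of $w$ and (6) give, respectively,
$$\psi(w_\lambda)\le\psi(w)-\lambda A(1+\eta)h(w)^\eta\sigma(w)+o(\lambda),$$
$$\psi(w)\le(1-\lambda)\psi(w_\lambda)+\lambda h(w)+o(\lambda).$$
Combine these, divide by $\lambda$, and let $\lambda\downarrow0$. Since $A\ge1$, Lemma A.1 yields
$$0\le-\psi(w)+h(w)-A(1+\eta)h(w)^\eta\sigma(w)\le-\psi(w)-\eta h(w)<0,$$
a contradiction. ∎

Now let $N$ maximize (4), and put $w(s)=N(s)/s$.

*Step 1: the initial piece can be made straight.* Put $a(s)=s^{-1}\int_0^sH(w(r))\,dr$. Any initial piece of $N$ may be replaced by another with the same endpoint. Optimality and scaling therefore give
$$a(s)=v(w(s))\ge H(w(s)).$$
Hence $a'(s)=(H(w(s))-a(s))/s\le0$, and $a(s)$ increases to a finite limit $\ell$ as $s\downarrow0$. With this $\ell$, put
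$$W(s)=s(\ell-a(s))=\int_0^sh(w(r))\,dr .$$
Then $W'(s)=h(w(s))\ge\ell-a(s)\ge0$, and $W(s)/s\to0$ as $s\downarrow0$. Lemma A.2 states that $W(s)/s\le AW'(s)^{1+\eta}$.

Suppose $W>0$ on $(0,1]$, and put $\chi=1/(1+\eta)$. Then $(W^{1-\chi})'\ge(1-\chi)(As)^{-\chi}$. Integrating from zero gives $W(s)/s\ge A^{-1/\eta}$, a contradiction.

So $W(c)=0$ for some $c>0$, and $H(w(s))=\ell$ on $(0,c]$. Replace $N$ on $[0,c]$ by $sw^*$, where $w^*=w(c)$. The value of $J$ is unchanged.

*Step 2: the direction is critical.* We claim that if any optimal schedule equals $sw^*$ on $[0,c]$, then $w^*$ belongs to
$$Z=\{w\in\Lambda:\ D_SH(w)\le0\text{ for all }S\}.$$
Suppose $z=D_SH(w^*)>0$. Choose $Q\ge1$ such that $H(w^*+y(e_S-w^*))\ge H(w^*)+zy/2$ for $0\le y\le1/Q$. For $0<\lambda<c/Q$, define
$$N_\lambda(s)=\min(s,\lambda)\,e_S+N((s-\lambda)_+).$$
This is a schedule, and $\|N_\lambda(s)-N(s)\|_1\le2\lambda$.

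The terminal terms of $J$, and the integrals over $[0,Q\lambda]$ and $[c,1]$, change by $O(\lambda)$. On $[Q\lambda,c]$ we have $N_\lambda(s)/s=w^*+(\lambda/s)(e_S-w^*)$. The integral there increases by at least $\frac12z\lambda\log(c/(Q\lambda))$. For small $\lambda$ this contradicts optimality.

*Step 3: critical directions sample every user.* Let $w\in Z$. Since $\sum_Sw_SD_SH(w)=0$, we have $D_SH(w)=0$ on the support of $w$. By (3), every supported set minimizes $\sum_{k\in S}\pi_k$ over $\mathcal A$, where $\pi_k=x_k|q_k-x_k|^{\beta-1}\ge0$ and $x_k=x_k(w)$.

Suppose $x_k=0$. Then $\pi_k=0$, and $k$ lies in no supported set. Each $i$ with $x_i>0$ lies in a supported set, and exchanging $i$ for $k$ shows that $\pi_i=0$. Thus $x_i=q_i$ for all such $i$. This gives $m=\sum_ix_i\le m-q_k$, which is impossible.

*Step 4: finitely many directions suffice.* For $I\subseteq\mathcal A$, let $Z_I$ be the definable set of points of $Z$ whose support is exactly $I$. Form $\mathcal W$ by taking one point from each connected component of each $Z_I$. This set is finite by F1, and Step 3 gives part (a).

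Let $w^\circ\in\mathcal W$ represent the component of $Z_I$ that contains $w^*$. By F1, a continuous definable path in $Z_I$ leads from $w^\circ$ to $w^*$. It has finite length by F3. By compactness, its coordinates in $I$ are at least some $\varepsilon>0$. Parametrize it as a Lipschitz path $\omega:[0,T]\to Z_I$ with $\|\omega'\|_1\le\varepsilon$. Almost everywhere,
$$\omega+\omega'\ge0,\qquad (H\circ\omega)'=\sum_{S\in I}\omega_S'\,D_SH(\omega)=0 .$$

Put $c^\circ=ce^{-T}$. Redefine $N(s)$ as $sw^\circ$ on $[0,c^\circ]$ and as $s\,\omega(\log(s/c^\circ))$ on $[c^\circ,c]$. The first relation shows that $N$ is still a schedule. The second shows that $J$ is unchanged. This proves part (b). ∎

### B. Proof of Theorem 2

Realize the observations as an independent array $(X_k^{(i)})$ drawn in advance [13, Sec. 4.6]. Then $\hat f(t)$ is defined for every $t$. Put $\xi_t=\|\hat f(t)-f\|_\infty$ and $F_t=\{\xi_{t-1}>\rho_t/2\}$. In both versions, Hoeffding's inequality and a variance bound give
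$$\mathbb P(F_t)\le2d\,e^{-\nu(t-1)\rho_t^2/2}\le Ct^{-4},\qquad \mathbb E\xi_t^2\le\frac d{4\nu(t)}\quad\text{if }\nu(t)\ge1.\tag{7}$$

*Decomposition.* Let $B$ count the rounds in which $u_t\ne n[\hat N(t/n)-\hat N((t-1)/n)]$. Such rounds occur only in the first stage, so $B\le t_0$. We have $\|U(t)-n\hat N(t/n)\|_1\le2B$. Lemma 2 and interpolation then give
$$\sup_s\|\bar Y(s)-\hat N(s)\|_1\le(2B+2d+2)/n .$$
By Lemmas 1 and 2, on every sample path,
$$\mathrm{OPT}_n-J_n(S_{1:n};f)\le C(1+B)\log n+n\big[V(f)-J(\hat N;f)\big].\tag{8}$$
The left side is also at most $Cn$. Events of probability $O(n^{-2})$ therefore contribute $O(1)$ to the regret. With $j=j_{t_0}$, the definitions of $j$ and $\hat N$ give
$$V(f)-V_j(f)\le\rho_{t_0}+2\xi_{t_0-1},\qquad V_j(f)-J(\hat N;f)\le2\xi_{t_1}.\tag{9}$$

*Part (iii).* By (7), the event $\bigcup_{t\ge t_0}F_t$ has probability at most $Ct_0^{-3}\le Cn^{-2}$. Outside it, both bounds in (9) are at most $Cn^{-1/3}\log n$. Substitute these and $B\le t_0$ into (8).

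*Identifying the opening.* Since $\rho_t\le Ct^{-1/3}$, there is $t_\Delta\le C\Delta^{-3}$ with $2\rho_t<\Delta$ for all $t\ge t_\Delta$. Take such a $t$ and suppose that $F_t$ does not occur. The estimated gap of $j_\star$ is then at most $\rho_t$. That of any smaller index is at least $\Delta-\rho_t>\rho_t$. Hence $j_t=j_\star$.

Put $t_\star=\lfloor c_\star n\rfloor$. Let $n$ be large enough that $t_\Delta\le t_0\le t_\star$ and $\nu(t_\star)\ge\kappa c_\star n/2$. The event $F_{t_0}$ has probability $O(n^{-2})$. Outside it,
$$j=j_\star,\qquad t_1=t_\star,\qquad B\le t_\Delta+\sum_t\mathbf 1(F_t).$$
By (7), the first term of (8) contributes at most $C\Delta^{-3}\log n$. Also $\mathbb E\xi_{t_\star}^2\le C/(c_\star n)$.

*Part (ii).* Since $V_{j_\star}(f)=V(f)$, the second term of (8) is at most $2n\xi_{t_\star}$ outside $F_{t_0}$. Its contribution is at most $C\sqrt{n/c_\star}$.

*Part (i).* Let $N^\star\in\mathcal N_{j_\star}$ satisfy $J(N^\star;f)=V(f)$, and put $y=\hat f(t_\star)-f$. In the exact version $y\in L$ always. In the mean version $y\in L$ whenever the empirical means are ordered correctly. By Hoeffding's inequality, this fails with probability at most $n^{-2}$ once $n_0$ is large enough.

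Suppose that $y\in L$ and that $F_{t_0}$ does not occur. Since $J$ is affine in its second argument,
$$\begin{aligned}J(\hat N;f)&=2J(\hat N;f+y)-J(\hat N;f+2y)\\&\ge2J(N^\star;f+y)-V(f+2y)\\&\ge2J(N^\star;f+y)+V(f-2y)-2V(f)-4M\|y\|_\infty^2\\&\ge2J(N^\star;f+y)+J(N^\star;f-2y)-2V(f)-4M\|y\|_\infty^2\\&=V(f)-4M\xi_{t_\star}^2 .\end{aligned}$$
The second term of (8) therefore contributes at most $CM/c_\star$, which proves the bound.

It remains to show that $M<\infty$ almost everywhere. At a point where $V$ has a second-order expansion, the ratio defining $M$ is bounded near $y=0$. Away from zero it is bounded because $V$ is Lipschitz. So F4 settles the exact version.

For the mean version, fix one of the finitely many strict orderings of the users. This determines $k(S)$. Apply the same argument to the convex function $z\mapsto V((z_{k(S)})_S)$, viewed as a function of the coordinates of $z$ that appear in it. Vectors $\mu$ with ties form a null set. ∎

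### C. Proof of Proposition 1

Put $x(t)=T_1(t)/t$ and $\zeta(x)=2\alpha\operatorname{sign}(x-\frac12)|x-\frac12|^\beta$. In round $t\ge2$, the expected reward of user 1 minus that of user 2 is $\theta-\zeta(x(t-1))$. Constants below may depend on $\Theta$.

*(a)* We have $R_{\rm sh}(n)=\mathbb E_\theta\mathcal L_\theta$, where $\mathcal L_\theta$ is the sum of the nonnegative one-round gaps along the selected sequence. Take $\theta<\theta'$ in $\Theta$ with $\varepsilon=\theta'-\theta\in[n^{-1/2},2n^{-1/2}]$, and set
$$x_-=\zeta^{-1}(\theta+\varepsilon/4),\qquad x_+=\zeta^{-1}(\theta'-\varepsilon/4).$$
These points lie in a fixed compact subset of $(\frac12,1)$, so $\min(1-x_-,x_+)\ge c_0>0$. Since $\zeta$ is Lipschitz, there is an integer $1\le t'\le C\sqrt n$ such that $1/t<x_+-x_-$ for all $t>t'$.

Call a round $t>t'$ *cheap* if it selects user 1 with $x(t-1)<x_-$, or user 2 with $x(t-1)>x_+$. Call it *costly* otherwise. A costly round adds at least $\varepsilon/4$ to $\mathcal L_\theta+\mathcal L_{\theta'}$.

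Consider the distance from $T_1(t)$ to the interval $[tx_-,tx_+]$. It is at most $t'$ at time $t'$, and it increases by at most one in a costly round. Because $|x(t)-x(t-1)|\le1/t$, a cheap round cannot jump over $[x_-,x_+]$. So a cheap round either lowers the distance by at least $c_0$, or makes it zero. In the latter case the next round is costly.

If $Q$ rounds are costly, at most $(t'+Q)/c_0+Q+1$ are therefore cheap. Hence $Q\ge cn$ for large $n$, and $\mathcal L_\theta+\mathcal L_{\theta'}\ge c'\sqrt n$ on *every* sequence. The divergence between the two laws of the history is at most $Cn\varepsilon^2\le C$. By F5, the two regrets sum to at least $c''\sqrt n$.

Let $\Theta_l$ be the set of $\theta\in\Theta$ with $R_{\rm sh}(n)<c''\sqrt n/2$ for all $n\ge l$. For large $n$, no two of its points are at a distance in $[n^{-1/2},2n^{-1/2}]$. These intervals cover all sufficiently small positive distances, so $\Theta_l$ is finite. Thus $\bigcup_l\Theta_l$ is countable.

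*(b)* Put $x_\theta=\zeta^{-1}(\theta)\in(\frac12,1)$. PAUSE replaces $\mu_k$ in the Genie's score by the empirical mean plus $\sqrt{2\log t/T_k(t)}$. Both counts diverge, since a bounded count would make its user's score unbounded while the other score stays bounded. The empirical means therefore converge almost surely.

Fix $\varepsilon>0$. If $x(t)\ge x_\theta+\varepsilon$, the bonus of user 1 is $o(1)$, so for large $t$ user 2 is selected next. If $x(t)\le x_\theta-\varepsilon$, the bonus of user 2 is $o(1)$, so user 1 is selected next. The steps of $x(t)$ tend to zero, and selecting one user forever drives $x(t)$ to $0$ or $1$. Hence $x(t)\to x_\theta$ almost surely. The same argument applies to the Genie.

In both cases $\bar Y$ converges uniformly to $N_\theta(s)=s(x_\theta,1-x_\theta)$. Lemmas 1 and 2 and bounded convergence give
$$R_\star(n)/n\to V(f)-J(N_\theta;f).$$
By the formula for $H$ in Section III-D, $Z=\{(\frac12,\frac12)\}$. Step 2 of Appendix A shows that $N_\theta$ is not optimal, so the limit is positive. ∎

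### D. Proof of Proposition 2

*The problem with equal means.* For $w\in\Lambda$, write $y_k=w_k-\frac13$. Then
$$G(w)=-\frac\alpha3\sum_k|y_k|^3,\qquad H(w)=-\frac\alpha3\sum_k\big(y_k|y_k|+2|y_k|^3\big).$$
For $z\in[0,\frac13]$, let $w[z]=(z,\frac{1-z}2,\frac{1-z}2)$ and $y=\frac12(\frac13-z)$. We have
$$G(w[z])=-\tfrac{10}3\alpha y^3,\qquad H(w[z])=\tfrac23\alpha(y^2-10y^3).$$
The latter increases on $[0,\frac15]$ and decreases to zero on $[\frac15,\frac13]$. Thus $\bar H(z)=H(w[\max(z,\frac15)])$ is nonincreasing on $(-\infty,\frac13]$, and it is positive for $z<\frac13$.

We need two facts about a point $w$ with smallest coordinate $z$.

- We have $H(w)\le H(w[z])\le\bar H(z)$. Indeed, let $y'\ge y''$ be the two largest deviations, so that $y'+y''=2y$. The cubic terms are handled by convexity. Also $y'^2+y''|y''|\ge2y^2$: this follows from convexity if $y''\ge0$, and otherwise the left side equals $2y(y'-y'')\ge4y^2$.
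- If the two smallest coordinates are equal, then $H(w)\le0$, by substitution.

Define
$$\Psi(z)=G(w[z])+\int_0^1\bar H\Big(\frac{z-1+s}s\Big)\,ds,\qquad \Psi^*=\max_{[0,1/3]}\Psi .$$
For $z\ge\frac15$, the schedule that follows $w[\frac15]$ and then uses only user 1 until it reaches $w[z]$ has $J(N;0)=\Psi(z)$. For $z<\frac15$ we have $\Psi(z)<\Psi(\frac15)$. At $z=\frac13$, the first term of $\Psi$ has left derivative zero and the second has a negative left derivative. So all maximizers lie in $[\frac15,\frac13)$. Fix one of them, $z^*$.

For any schedule $N$, put $z=\min_kN_k(1)$ and $z(s)=(z-1+s)/s$. Then $z(s)\le z$ and $z(s)\le\min_kN_k(s)/s$. The deficit $D(N)=\Psi^*-J(N;0)$ is therefore a sum of three nonnegative terms, the last with a nonnegative integrand:
$$D(N)=[\Psi^*-\Psi(z)]+[G(w[z])-G(N(1))]+\int_0^1\big[\bar H(z(s))-H(N(s)/s)\big]\,ds .$$
By compactness and strict concavity of $G$, there is $c_1\in(0,1)$ such that $D(N)\le c_1$ has two consequences: $z\le\frac13-c_1$, and the two largest coordinates of $N(1)$ are at least $z^*+c_1$.

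Suppose that $D(N)\le c_1$ and that the two smallest coordinates of $N(s)$ are equal at some $s>0$. Then $H(N(s)/s)\le0$, while $\bar H(z(s'))\ge\bar H(\frac13-c_1)>0$ for all $s'$. For $s'\le s$ we have $\|N(s')/s'-N(s)/s\|_1\le2(s-s')/s$. The integrand is thus bounded below on an interval of length proportional to $s$, and
$$D(N)\ge c_2s\tag{10}$$
for a constant $c_2>0$.

*Two instances.* Put $\varepsilon=n^{-1/3}$. In instance $k\in\{1,2\}$, user $k$ has mean $\frac34-\varepsilon$ and the others have mean $\frac34$. Comparing with the schedule of value $\Psi^*$ in which user $k$ ends at $z^*$ gives
$$V(f)-J(N;f)\ge D(N)+\varepsilon\,(N_k(1)-z^*).\tag{11}$$
Let $t=\lceil2\varepsilon n/c_2\rceil$. Let $E_k$ be the event that user $k$ is the unique least selected user after $t$ rounds. For large $n$, outside $E_k$ the right side of (11) at $N=\bar Y$ is at least $c_1\varepsilon$. There are three cases.

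- If $D(N)>c_1$, it is at least $c_1-\varepsilon$.
- If $N_k(1)\ge z^*+c_1$, the claim is immediate.
- Otherwise, $k$ is the unique smallest coordinate of $N(1)$. By continuity, the two smallest coordinates are equal at some $s\ge t/n$. Then (10) gives $D(N)\ge2\varepsilon$, and the right side is at least $\varepsilon$.

The events $E_1$ and $E_2$ are disjoint and depend only on the first $t$ rounds. The divergence between the two laws of those rounds is at most $Ct\varepsilon^2\le C$. By F5, $\mathbb P_1(E_1^c)+\mathbb P_2(E_2^c)$ is bounded below by a positive constant. Lemmas 1 and 2 now give $R_\star(n)\ge cn\varepsilon-C\log n$ on one of the two instances. ∎

## References

[1] O. Peleg, N. Lang, D. Ben Ami, S. Rini, N. Shlezinger, and K. Cohen, "PAUSE: Low-latency and privacy-aware active user selection for federated learning," arXiv:2503.13173, 2025.

[2] D. Ben-Ami, K. Cohen, and Q. Zhao, "Client selection for generalization in accelerated federated learning: A multi-armed bandit approach," *IEEE Access*, 2025; arXiv:2303.10373.

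[3] W. Chen, Y. Wang, and Y. Yuan, "Combinatorial multi-armed bandit: General framework and applications," in *Proc. ICML*, 2013.

[4] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, and W. Chen, "Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms," in *Proc. NeurIPS*, 2022.

[5] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," arXiv:2610.17320, 2026.

[6] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," in *Proc. ICML*, 2012.

[7] D. Malik, Y. Li, and A. Singh, "Complete policy regret bounds for tallying bandits," arXiv:2204.11174, 2022.

[8] H. Heidari, M. Kearns, and A. Roth, "Tight policy regret bounds for improving and decaying bandits," in *Proc. IJCAI*, 2016.

[9] Q. Berthet and V. Perchet, "Fast rates for bandit optimization with upper-confidence Frank-Wolfe," arXiv:1702.06917, 2017.

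[10] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[11] C. Miller, "Expansions of the real field with power functions," *Ann. Pure Appl. Logic*, vol. 68, 1994.

[12] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992, Sec. 6.4.

[13] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[14] R. Tijdeman, "The chairman assignment problem," *Discrete Math.*, vol. 32, 1980.

[15] M. Gugat, M. Schuster, and E. Zuazua, "The finite-time turnpike phenomenon for optimal control problems: Stabilization by non-smooth tracking terms," arXiv:2006.07051, 2020.

[16] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[17] T. M. Cover, "On determining the irrationality of the mean of a random variable," *Ann. Statist.*, vol. 1, 1973.
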